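\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\St}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{A short proof of global convergence for\\ the square-root actor-critic algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that the actor-critic algorithm of Prashanth, Prasad, Bhatnagar and Chandra converges almost surely to the set of optimal policies of a discounted Markov decision process. It uses one Lyapunov function and the martingale convergence theorem, and covers both single-trajectory and synchronous sampling. We take the projection, which those authors leave unspecified, to be renormalization. Their policy perturbation is made to vanish, and single-trajectory step-sizes are assumed to have bounded variation. Examples show that the claim is false without conditions of these two kinds.
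\end{abstract}

\section{Introduction}
Fix a Markov decision process with a finite set of states $\St$, a set $\A$ of $q$ actions, rewards $r(s,a)$, transition probabilities $p(s'|s,a)$ and discount factor $\beta\in(0,1)$. Let $\Pi$ be the set of stationary randomized policies. A policy $\pi$ has a transition matrix $P_\pi$, a vector of mean rewards $r_\pi$ and a value
\[
v^\pi=(I-\beta P_\pi)^{-1}r_\pi .
\]
The aim is to learn an optimal policy $\pi^*$, that is, one whose value $v^*$ satisfies $v^*\ge v^\pi$ for all $\pi$. Such a policy exists, and $v^*(s)=\max_a[r(s,a)+\beta\sum_{s'}p(s'|s,a)v^*(s')]$ (cf.\ \cite[Chapter 6]{puterman}).

Prashanth et al.\ \cite{ppbc}, building on Konda and Borkar \cite{kb}, introduced an actor that moves $\pi(s,a)$ by $\sqrt{\pi(s,a)}$ times the temporal-difference (TD) error. Their main result asserts almost sure convergence to the optimal value and policies. Their argument, the only one we know for this recursion, uses two limiting ODEs, the Hirsch and Kushner--Clark lemmas, and a classification of the equilibria. It then appeals, without proof, to the avoidance of unstable equilibria. Later global results concern other actors, such as softmax or natural-gradient updates with decaying exploration \cite{ws,kdrm}, off-policy schemes \cite{hc}, and softmax policies with bounded logits \cite{sbm}.

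Our proof does not track an ODE or examine the stability of its equilibria. The optimality gap plus the squared critic error is almost a Lyapunov function, but it stalls when an improving action has probability near zero. We subtract a term that the perturbation increases at exactly those policies, and the resulting function decreases whenever it is not small.

Most ingredients are borrowed. The sum of the values is used as a Lyapunov function in \cite{kb}, squared $\ell_k$ norms are used for maximum-norm contractions in \cite{cmss}, and actor and critic drift bounds are combined in \cite{og,hc}. We remove Markov noise with the Poisson equation (cf.\ \cite{bmp}) and finish in the manner of \cite{rs}. Squared positive advantages go back to \cite{bvn}, and adding a correction to a weak Lyapunov function is a standard idea in control (cf.\ \cite{mm}). The particular correction in Step 3 is, to our knowledge, new.

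\section{The Optimization Problem and the Optimality Gap}
For $v\in\mathbb R^{\St}$, put
\[
g(s,a):=r(s,a)+\beta\sum_{s'}p(s'|s,a)v(s')-v(s).
\]
The problem posed in \cite{ppbc} is to minimize $-\sum_{s,a}\pi(s,a)g(s,a)$ over $v$ and $\pi\in\Pi$, subject to $g\le0$. Write $g^\pi$ for $g$ at $v=v^\pi$, so that
\begin{equation}\label{eq:zero}
\sum_a\pi(s,a)g^\pi(s,a)=0\quad\text{for all }s.
\end{equation}
The feasible policies form the set $G:=\{\pi\in\Pi\mid g^\pi\le0\}$. We measure progress by the gap
\[
\Delta(\pi):=\sum_s\big(v^*(s)-v^\pi(s)\big).
\]
The functions $v^\pi$, $g^\pi$ and $\Delta$ are rational in $\pi$ and smooth near $\Pi$.

\begin{proposition}\label{prop:gap}
Let $\pi\in\Pi$ and $H:=|\St|/(1-\beta)$.
\begin{enumerate}
\item[(i)] $\max_{s,a}g^\pi(s,a)\le\Delta(\pi)\le H\max_{s,a}g^\pi(s,a)$. Hence $G$ is the set of optimal policies.
\item[(ii)] If $\sum_ay(s,a)=0$ for all $s$, then the derivative of $\Delta$ along $y$ is $-\sum_{s,a}d^\pi(s)y(s,a)g^\pi(s,a)$, where $1\le d^\pi(s)\le H$.
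\end{enumerate}
\end{proposition}
\begin{proof}
For $\pi'$ in or near $\Pi$ with rows summing to one, we have the performance difference identity (cf.\ \cite{kl})
\[
v^{\pi'}-v^\pi=(I-\beta P_{\pi'})^{-1}h,\qquad h(s):=\sum_a\pi'(s,a)g^\pi(s,a),
\]
as one sees on multiplying by $I-\beta P_{\pi'}$. For $\pi'\in\Pi$, the inverse equals $\sum_{j\ge0}\beta^jP_{\pi'}^j$, so it dominates $I$ entrywise and has row sums $1/(1-\beta)$.

Taking $\pi'=\pi^*$ gives the upper bound in (i). The lower bound holds because $v^\pi\le v^*$ implies $g^\pi(s,a)\le v^*(s)-v^\pi(s)$. For (ii), take $\pi'=\pi+ty$, use \eqref{eq:zero} and let $t\to0$. The $d^\pi(s)$ are the column sums of $(I-\beta P_\pi)^{-1}$.
\end{proof}

\section{The Actor-Critic Algorithm}
Starting from any $v_0\in\mathbb R^{\St}$ and $\pi_0\in\Pi$, the algorithm of \cite{ppbc}, including its perturbation, is
\begin{equation}\label{eq:alg}
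\begin{aligned}
&\textbf{TD error:}&g_n(s,a)&=r(s,a)+\beta v_n(s')-v_n(s),\\
&\textbf{Critic:}&v_{n+1}(s)&=v_n(s)+c_n\,g_n(s,a),\\
&\textbf{Actor:}&\tilde\pi_n(s,\cdot)&=\Gamma\big(\pi_n(s,\cdot)+b_n\,z_n(s,\cdot)\big),\\
&\textbf{Perturbation:}&\pi_{n+1}(s,a)&=\big(\tilde\pi_n(s,a)+\eta_n\big)/(1+q\eta_n).
\end{aligned}
\end{equation}
Here $z_n(s,a)=\sqrt{\pi_n(s,a)}\,g_n(s,a)$ if the pair $(s,a)$ is sampled at time $n$, and $z_n(s,a)=0$ otherwise. The projection is $\Gamma(y)=y^+/\sum_ay^+(a)$, with $\Gamma(y)$ uniform if $y^+=0$. The recursion can be run in two ways, and we treat both.
\begin{description}
\item[Online.] There is a single trajectory, with $a_n\sim\pi_n(s_n,\cdot)$ and $s_{n+1}\sim p(\cdot|s_n,a_n)$. The only sample at time $n$ is $(s,a,s')=(s_n,a_n,s_{n+1})$, and the critic changes only at $s_n$.
\item[Synchronous.] Every pair $(s,a)$ receives a fresh sample $s'\sim p(\cdot|s,a)$. The critic updates every $s$, using an independently drawn action $a\sim\pi_n(s,\cdot)$.
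\end{description}
The deterministic sequences $b_n,c_n>0$ and $\eta_n\ge0$ satisfy
\begin{gather}
\sum_nb_n=\sum_nc_n=\infty,\qquad\sum_n(b_n^2+c_n^2)<\infty,\qquad b_n=o(c_n),\label{eq:steps}\\
\sum_n\eta_n=\infty,\qquad\eta_n=o(b_n).\label{eq:eta}
\end{gather}
In the online case only, we also require
\begin{equation}\label{eq:bv}
\sum_n\big(|b_{n+1}-b_n|+|c_{n+1}-c_n|\big)<\infty,
\end{equation}
which holds whenever the step-sizes are eventually non-increasing.

\begin{remark}(\textbf{Relation to the statement in \cite{ppbc}})
Condition \eqref{eq:steps} is that of \cite{ppbc}. Three other points had to be made precise. The examples cited here are in Appendix \ref{app:ex}.
\begin{enumerate}
\item[(i)] In \cite{ppbc}, the perturbation is applied every $\tau$ iterations to avoid traps, with no condition on its size. The theorem is false if the perturbation is omitted, and also if its size is constant (Example \ref{ex:trap}). Condition \eqref{eq:eta} can be met for every $\tau$ and all step-sizes obeying \eqref{eq:steps}. Indeed, $b_n/(b_0+\dots+b_n)$ has infinite sum on some residue class modulo $\tau$; let $\eta_n$ equal it on that class and zero elsewhere.
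\item[(ii)] The online theorem is false under \eqref{eq:steps} and \eqref{eq:eta} alone (Example \ref{ex:steps}), so some condition such as \eqref{eq:bv} is needed.
\item[(iii)] No formula for $\Gamma$ is given in \cite{ppbc}, whose analysis requires it to return probability vectors. We use the normalization that already appears in the perturbation. We make no claim for the Euclidean projection, which can turn the actor's direction into one that lowers the value (Example \ref{ex:proj}).
\end{enumerate}
\end{remark}

\section{Convergence Analysis}
In the online case we assume, as in \cite{ppbc}, that every $P_\pi$ is irreducible. The synchronous case does not need this.

\paragraph{Main result}
Let $K$ be the set of equilibria in $\Pi$ of $\dot\pi=\bar\Gamma(\sqrt\pi\,g^\pi)$, where $\bar\Gamma$ is the directional derivative of $\Gamma$ at $\pi$, and let $\hat K:=K\cap G$. For $\pi\in G$, the terms in \eqref{eq:zero} are non-positive, so they all vanish and $\pi\in K$. Thus $\hat K=G$ is the set of optimal policies.

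\begin{theorem}\label{thm:main}
Under the above assumptions, for either sampling scheme and every initial condition, the iterates of \eqref{eq:alg} satisfy
\[
(v_n,\pi_n)\to K^*:=\{(v^*,\pi^*)\mid\pi^*\in\hat K\}\quad\text{almost surely.}
\]
\end{theorem}

We first reduce the theorem to calculus. Once $c_n\le1$, the critic update is a convex combination, and $\|v_{n+1}\|_\infty\le\max\{\|v_n\|_\infty,\|r\|_\infty/(1-\beta)\}$. Hence $x_n:=(v_n,\pi_n)$ stays in $\X:=B\times\Pi$ for some deterministic compact box $B$.

In the synchronous case, put $\alpha=1/2$ and $\mu^\pi\equiv1$. In the online case, put $\alpha=3/2$ and let $\mu^\pi$ be the stationary distribution of $P_\pi$. By continuity and compactness, $\rho\le\mu^\pi(s)\le1$ for some $\rho>0$. The mean directions of the critic, the actor and the perturbation at $(v,\pi)\in\X$ are
\begin{align*}
X(s)&:=\mu^\pi(s)\sum_a\pi(s,a)g(s,a),\\
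Y(s,a)&:=\mu^\pi(s)\Big[\pi(s,a)^\alpha g(s,a)-\pi(s,a)\sum_{a'}\pi(s,a')^\alpha g(s,a')\Big],\\
Z(s,a)&:=1-q\,\pi(s,a).
\end{align*}
Let $\partial_X$ be the derivative in $v$ along $X$, and let $\partial_Y,\partial_Z$ be the derivatives in $\pi$ along $Y,Z$. Define
\[
\Ln F:=c_n\,\partial_XF+b_n\,\partial_YF+\eta_n\,\partial_ZF .
\]
The next lemma, proved in Appendix \ref{app:chain}, is the only probabilistic step.

\begin{lemma}\label{lem:chain}
If $F$ has a Lipschitz gradient on $\X$, then $F(x_N)-\sum_{n<N}\Ln F(x_n)$ converges almost surely to a finite limit.
\end{lemma}

The three steps below are deterministic. The constants $C$, and those implied by $O(\cdot)$, are uniform over $\X$ and $n$. Fix an even $k\ge2$ with $|\St|\beta^k<\rho(1-\beta)$, let $\|\cdot\|$ be the $\ell_k$ norm, and put
\[
e:=v-v^\pi,\qquad D:=\sum_{s,a}\pi(s,a)^\alpha g^\pi(s,a)^2,\qquad R:=\big(D+\|e\|^2\big)^{1/2}.
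\]
The definitions give, for every pair $(s,a)$,
\begin{equation}\label{eq:basic}
g-g^\pi=O(\|e\|),\qquad\pi^{\alpha/2}|g^\pi|\le R,\qquad\text{and hence}\qquad\pi^\alpha g=O(R),\qquad Y=O(R).
\end{equation}

\paragraph{Step 1: Critic Drift}
The gradient of $e\mapsto\|e\|^2$ has entries $2\|e\|^{2-k}e(s)^{k-1}$. It is homogeneous of degree one and smooth away from the origin, hence Lipschitz.

\begin{lemma}\label{lem:critic}
There is $\gamma>0$ such that $\Ln\|e\|^2\le-\gamma c_n\|e\|^2+Cb_nR\|e\|+C\eta_n$.
\end{lemma}
\begin{proof}
By \eqref{eq:zero}, $X(s)=\mu^\pi(s)(\beta P_\pi e-e)(s)$. With $m:=\|e\|_\infty$, this gives
\[
e(s)^{k-1}X(s)\le\mu^\pi(s)\,|e(s)|^{k-1}\big(\beta m-|e(s)|\big).
\]
At a state with $|e(s)|=m$, the right side is at most $-\rho(1-\beta)m^k$. At any other state it is at most $\beta^km^k$, since it can be positive only if $|e(s)|<\beta m$. Summing over $s$, and using the choice of $k$ and the equivalence of norms, we get $\partial_X\|e\|^2\le-\gamma\|e\|^2$. Since $v^\pi$ is smooth, $\partial_Y\|e\|^2=O(R\|e\|)$ and $\partial_Z\|e\|^2=O(1)$.
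\end{proof}

\paragraph{Step 2: Actor Drift}
Let $U:=\Delta+\|e\|^2$. This function is continuous and non-negative, and it vanishes only on $K^*$.

\begin{lemma}\label{lem:actor}
For all large $n$, $\ \Ln U\le-\frac\rho2\,b_nR^2+C\eta_n$.
\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:gap}(ii) to $Y$. The second term of $Y$ contributes nothing, by \eqref{eq:zero}. So, by \eqref{eq:basic},
\[
\partial_Y\Delta=-\sum_{s,a}d^\pi(s)\mu^\pi(s)\,\pi(s,a)^\alpha g(s,a)g^\pi(s,a)\le-\rho D+CR\|e\|.
\]
Also $\partial_X\Delta=0$ and $\partial_Z\Delta=O(1)$. Adding Lemma \ref{lem:critic}, we obtain
\[
\Ln U\le-\rho b_nD-\gamma c_n\|e\|^2+Cb_nR\|e\|+C\eta_n .
\]
It remains to note that $CR\|e\|\le\frac\rho2R^2+C'\|e\|^2$, and that $\gamma c_n\ge(\rho+C')b_n$ for large $n$.
\end{proof}

\paragraph{Step 3: Global Optimality}
The quantity $R$ does not detect an improving action that has probability zero. To account for such actions, fix $\theta\in(0,1)$ and define
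\[
f(t):=(t+\theta)^{3/4}-\theta^{3/4},\qquad u:=\max\{g^\pi,0\},\qquad\Phi:=\sum_{s,a}f(\pi(s,a))\,u(s,a)^2 .
\]
The function $\Phi$ has a Lipschitz gradient. The exponent $3/4$ is large enough to give $f(\pi)u\le R$, and small enough that $f'(0)\to\infty$ as $\theta\to0$.

\begin{lemma}\label{lem:corr}
With $C$ independent of $\theta$, we have $0\le\Phi\le C\Delta$ and
\[
\Ln\Phi\ge\eta_n\sum_{s,a}f'(\pi(s,a))\,u(s,a)^2-Cb_nR^2-C\eta_n .
\]
\end{lemma}
\begin{proof}
Fix a pair $(s,a)$, drop it from the notation, and write $t=\pi(s,a)$. By concavity, $0\le tf'(t)\le f(t)\le t^{3/4}\le1$. Since $u$ is bounded and $u\le\Delta$, the first claim follows. Since $1/2\le\alpha\le3/2$, we also have $t^\alpha f'(t)\le1$ and, by \eqref{eq:basic}, $f(t)u\le R$.

By \eqref{eq:basic}, $Y=\mu^\pi t^\alpha g+O(tR)$ and $\partial_Yg^\pi=O(R)$. The product rule therefore gives
\[
\partial_Y\big(f(t)u^2\big)=\mu^\pi t^\alpha f'(t)\,u^2g+O\big(f(t)uR\big),
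\qquad
\partial_Z\big(f(t)u^2\big)=f'(t)u^2+O(1).
\]
Now $ug=u^2+u(g-g^\pi)\ge-(g-g^\pi)^2/4\ge-CR^2$, so $\partial_Y(f(t)u^2)\ge-CR^2$. Sum over the pairs and use $\partial_X\Phi=0$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $W:=MU-\Phi$. By Lemmas \ref{lem:actor} and \ref{lem:corr}, there are constants $M$ and $C_1$, independent of $\theta$, such that $U\le W\le MU$ and, for large $n$,
\begin{equation}\label{eq:W}
\Ln W\le-b_nR^2-\eta_n\sum_{s,a}f'(\pi(s,a))\,u(s,a)^2+C_1\eta_n .
\end{equation}
Given $\delta>0$, choose $\epsilon>0$ with $M(H\epsilon+\epsilon^2)\le\delta$. Then choose $\theta$ so small that $f'(\theta)\epsilon^2=\frac34(2\theta)^{-1/4}\epsilon^2\ge C_1+1$.

Consider a point where $W>\delta$. By Proposition \ref{prop:gap}(i), either $\|e\|>\epsilon$ or some pair has $g^\pi(s,a)>\epsilon$. If such a pair exists with $\pi(s,a)\le\theta$, then the sum in \eqref{eq:W} is at least $C_1+1$. Otherwise $R^2\ge\theta^{3/2}\epsilon^2$, and $b_nR^2\ge(C_1+1)\eta_n$ for large $n$ by \eqref{eq:eta}. So there is a deterministic $n_0$ such that
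\[
\Ln W\le-\eta_n\quad\text{on }\{W>\delta\},\text{ for all }n\ge n_0 .
\]
The function $F:=\max\{W-\delta,0\}^2$ thus satisfies $-\Ln F\ge2\eta_n\sqrt F$ on all of $\X$ for $n\ge n_0$. By Lemma \ref{lem:chain},
\[
F(x_N)+\sum_{n_0\le n<N}\big(-\Ln F(x_n)\big)
\]
converges almost surely. Every term here is non-negative, so the series converges, and then so does $F(x_N)$. Since $\sum_n\eta_n\sqrt{F(x_n)}<\infty$ while $\sum_n\eta_n=\infty$, the limit of $F(x_N)$ is zero. Hence
\[
\limsup_nU(x_n)\le\limsup_nW(x_n)\le\delta\quad\text{almost surely.}
\]
Letting $\delta\to0$ along a sequence gives $U(x_n)\to0$, and so $x_n\to K^*$ by compactness.
\end{proof}

\begin{remark}(\textbf{The unperturbed recursion})
Lemmas \ref{lem:chain}--\ref{lem:actor} also hold when $\eta_n\equiv0$, and they then give convergence to $K$. The last argument, applied to $U$, shows that $\sum_nb_nR(x_n)^2<\infty$. Since $\Ln\|e\|^2\le Cb_nR^2$, it also shows that $\|v_n-v^{\pi_n}\|^2$ converges, necessarily to zero. Finally, $D$ is uniformly continuous and $\pi_{n+1}-\pi_n=O(b_n)$. Each visit to $\{D\ge\epsilon\}$ therefore starts a stretch of iterations that contributes a fixed positive amount to the convergent series $\sum_nb_nD(\pi_n)$. Hence $\pi_n\to\{D=0\}\subseteq K$ almost surely.
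\end{remark}

\section{Conclusions}
With renormalization as the projection and a vanishing perturbation, the global convergence of the algorithm of \cite{ppbc} follows from the single drift inequality \eqref{eq:W}. We leave open whether it also holds under the Euclidean projection onto the probability simplex.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
Let $\E_n$ denote expectation given the history before the draws at time $n$. This history includes $x_n$ and, in the online case, $s_n$. Write $y_n\approx y_n'$ if $\sum_n(y_n-y_n')$ converges almost surely. Terms of size $O(c_n^2)$ are $\approx0$. So are martingale differences of size $O(c_n)$, because an $L^2$-bounded martingale converges almost surely.

\paragraph{Taylor expansion}
For $t\ge0$ and real $y$ we have $t+\sqrt t\,y\ge-y^2/4$. Taking positive parts in $\Gamma$ therefore changes each coordinate by only $O(b_n^2)$. Expanding the two normalizations in \eqref{eq:alg}, we find for large $n$ that
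\[
\pi_{n+1}(s,a)-\pi_n(s,a)=b_n\Big[z_n(s,a)-\pi_n(s,a)\sum_{a'}z_n(s,a')\Big]+\eta_n\big(1-q\pi_n(s,a)\big)+O(b_n^2).
\]
In particular $x_{n+1}-x_n=O(c_n)$, and so
\begin{equation}\label{eq:taylor}
F(x_{n+1})-F(x_n)\approx\nabla F(x_n)\cdot\E_n[x_{n+1}-x_n].
\end{equation}
Let $\chi_n(s)=1$ in the synchronous case and $\chi_n(s)=\one\{s_n=s\}$ in the online case. With $g$ evaluated at $v_n$,
\[
\E_n[v_{n+1}(s)-v_n(s)]=c_n\chi_n(s)\sum_a\pi_n(s,a)g(s,a),\qquad
\E_nz_n(s,a)=\chi_n(s)\pi_n(s,a)^\alpha g(s,a).
\]
Up to $O(b_n^2)$, the right side of \eqref{eq:taylor} is thus $\Ln F(x_n)$ with $\chi_n$ in place of $\mu^{\pi_n}$. This proves the synchronous case.

\paragraph{Averaging along the trajectory}
In the online case $t\mapsto t^\alpha$ is Lipschitz on $[0,1]$. It therefore suffices to show that
\begin{equation}\label{eq:avg}
\lambda_nh(x_n)\big(\chi_n(s)-\mu^{\pi_n}(s)\big)\approx0
\end{equation}
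for each state $s$, each Lipschitz function $h$ on $\X$, and $(\lambda_n)$ equal to $(b_n)$ or $(c_n)$.

The matrix $A_\pi:=I-P_\pi+\one\one^\top$ is invertible. Indeed, if $A_\pi w=0$, then multiplying on the left by $\mu^\pi$ gives $\one^\top w=0$. Hence $w=P_\pi w$, so $w$ is constant by irreducibility, and $w=0$.

Let $w_\pi:=A_\pi^{-1}\one_s$, where $\one_s$ is the indicator vector of $s$. This is smooth in $\pi$. Multiplying $A_\pi w_\pi=\one_s$ by $\mu^\pi$ gives $\one^\top w_\pi=\mu^\pi(s)$. So $\mu^\pi$ is continuous, as used earlier, and $w_\pi-P_\pi w_\pi=\one_s-\mu^\pi(s)\one$. With $T_n:=\lambda_nh(x_n)w_{\pi_n}(s_n)$, the left side of \eqref{eq:avg} equals
\begin{align*}
T_n-\lambda_nh(x_n)\,\E_nw_{\pi_n}(s_{n+1})
&\approx T_n-\lambda_nh(x_n)\,w_{\pi_n}(s_{n+1})\\
&=T_n-T_{n+1}+O\big(|\lambda_{n+1}-\lambda_n|+c_n^2\big).
\end{align*}
The last expression is $\approx0$, by \eqref{eq:bv} and because $T_n\to0$.\qed

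\section{Examples concerning the hypotheses}\label{app:ex}

\begin{example}[\textbf{Perturbation}]\label{ex:trap}
Take one state and two actions, with rewards $-2$ and $-1$, and let $\eta_n\equiv0$. If $\pi_0=(1,0)$ and $v_0=v^{\pi_0}$, the iterates never move. This holds for both sampling schemes and for every projection that fixes probability vectors.

A uniform start can also fail. Run the online scheme with $v_0=0$, $c_n\le1$, $b_0=3/4$ and $b_n<1/2$ for $n\ge1$. With probability $1/2$ the better action is drawn first. Then $\pi_1=(1,0)$, because $\frac12-\frac3{4\sqrt2}<0$. From then on $v_n\le0$ and $g_n\ge-2$, so $\pi_n=(1,0)$ forever.

If instead a constant $\eta>0$ is used every $\tau$ iterations, then the worse action has probability at least $\eta/(1+2\eta)$ infinitely often.
\end{example}

\begin{example}[\textbf{Step-sizes}]\label{ex:steps}
Let two states alternate deterministically with zero rewards, so that $v^*=0$, and let $v_0=(1,1)$. Conditions \eqref{eq:steps} and \eqref{eq:eta} allow step-sizes $c_n<1$ that are summable over the odd $n$. In the online scheme, the state $s$ visited at odd times then has $v_n(s)\ge\prod_{j\text{ odd}}(1-c_j)>0$ for all $n$.
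\end{example}

\begin{example}[\textbf{Projection}]\label{ex:proj}
Take one state, rewards $(-27,-4,1)$ and $\pi=(0,\frac15,\frac45)$. Then $v^\pi=0$, $g^\pi=r$ and $\sqrt\pi\,g^\pi=(0,-4,2)/\sqrt5$. A small step in this direction gives a point of total mass below one. It is not a policy, and the Euclidean projection onto the set $\{y\ge0,\ \sum_ay(a)\le1\}$ displayed in \cite{ppbc} leaves it unchanged. The Euclidean projection onto the probability simplex gives the direction $(2,-10,8)/(3\sqrt5)$, whose inner product with $g^\pi$ is $-2/\sqrt5$. By Proposition \ref{prop:gap}(ii), the value decreases along it.
\end{example}

\end{document}
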